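# ON THE NUMBER OF DIRECTIONS NEEDED BY GIBBS SAMPLERS FOR UNIFORM DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We ask how many fixed update directions make the Gibbs sampler uniformly ergodic for the uniform distribution on a bounded connected open set $R\subseteq\mathbf R^d$, when the directions may be chosen to suit $R$. In the plane two suffice, however rough the boundary, unless the closed convex hull of $R$ is a triangle. For $d\ge3$, no number depending only on $d$ suffices. For convex $R$, the worst case is $2^{d+O(\log d)}$ directions. The mixing time from the worst starting point, under the best fixed distribution of directions, has exact order $2^d$ on the worst convex region. For each $\varepsilon\in(0,1)$ and all large $d$, at least $(2-\varepsilon)^d$ directions are needed on some convex polytope with only $O_\varepsilon(d)$ facets.

## 1. Introduction

Roberts and Rosenthal (1998) proved that the random-scan Gibbs sampler for the uniform distribution on a bounded region is uniformly ergodic if the boundary is $C^2$. They also observed that one vertex, tilted away from all the coordinate axes, destroys this property. That obstruction involves the axes as much as the region, and reparametrisation is a standard remedy for a slow Gibbs sampler [Roberts and Sahu (1997)]. We study how far smoothness can be replaced by a good choice of coordinates, or by additional update directions.

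We first fix notation. Throughout, $d\ge2$, a *region* is a nonempty bounded connected open set $R\subseteq\mathbf R^d$, and $\pi$ is the uniform distribution on $R$. We write $B(x,r)$ for an open Euclidean ball and $\|\cdot\|$ for total variation distance. For a nonzero vector $v$, let $P_v(x,\cdot)$ be the uniform distribution on $R\cap(x+\mathbf Rv)$. This kernel preserves $\pi$ and is an orthogonal projection on $L^2(\pi)$.

For a distribution $\nu$ of directions, put $P_\nu=\int P_v\,\nu(dv)$, as in Bélisle, Romeijn and Smith (1993). We write $P_V$ when $\nu$ is uniform on a finite set $V$. If $V$ is a basis, then $P_V$ is the random-scan Gibbs sampler in the corresponding coordinates. More generally, a *scan* is a deterministic or random sequence of directions, chosen independently of the starting point and of the random numbers used to make the moves. The position after $n$ moves is $X^{(n)}$.

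Our subjects are the affine invariants
$$u(R)=\min\{|V|:\ P_V\text{ is uniformly ergodic}\}$$
and
$$\tau(R)=\inf_\nu\,\inf\Big\{n:\ \sup_{x\in R}\|P_\nu^n(x,\cdot)-\pi\|\le\tfrac14\Big\}.$$
Always $u(R)\ge d$. Equality means that some linear reparametrisation makes the random-scan Gibbs sampler uniformly ergodic, so equality holds for $C^2$ boundaries.

Section 2 treats arbitrary regions. In the plane $u(R)=2$, unless the closed convex hull is a triangle. For a triangular hull three directions suffice, but convergence can be arbitrarily slow in every linear coordinate system. For $d\ge3$, the largest value of $u(R)$ subject to $B(0,1)\subseteq R\subseteq B(0,D)$ has order $D^{d-1}$, and with fewer directions convergence can again be arbitrarily slow. These examples strengthen those of Bélisle (1998), in which the coordinates are fixed before the region is built.

Section 3 treats convex regions. The largest value of $\tau(R)$ has exact order $2^d$. The largest value of $u(R)$ lies between $2^{d-2}+1$ and $O(2^dd\log d)$. For polytopes, we show that closing this gap amounts to finding the order of growth in Hadwiger's illumination problem.

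Section 4 contains our main lower bound: the base $2$ is already approached by polytopes with linearly many facets. We also exhibit arbitrarily small perturbations of the cube, with $2d$ facets, that need $2^{\lceil d/2\rceil-1}$ directions. On the cube itself, one sweep gives an exact sample.

Smith (1984) proved that hit-and-run, for which $\nu$ is uniform on the sphere, is uniformly ergodic on every region. Optimising his minorisation over $\nu$, as in Kaufman and Smith (1998), gives $\tau(R)=O(d2^d)$ for centrally symmetric convex $R$. Diaconis, Lebeau and Michel (2012) analyse local moves in finitely many directions on a polytope, assuming a "weakly incoming" condition on the directions at the boundary. We know of no earlier lower bounds on $u$ or $\tau$ that are exponential in $d$.

The related geometric notions are the illumination and X-ray numbers, surveyed by Bezdek and Khan (2016), and the $t$-illumination of Lassak, Martini and Spirova (2014). We use the strictly antipodal sets of Gerencsér and Harangi (2019), and a form of the fractional illumination bound of Gorodzha (2026).

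Our lower bounds for convex regions concern the worst starting point, and directions that are not adapted to the current position. They are consistent with the polynomial bounds known for warm or sufficiently interior starts [Lovász and Vempala (2006), Kook and Vempala (2026)].

## 2. General regions

Recall that a set $C$ is *small* for $P$ if the measures $P^n(x,\cdot)$, $x\in C$, dominate a common nonzero measure for some $n$. If the whole space is small, the chain is uniformly ergodic. By Theorem 3 of Roberts and Rosenthal (1998), every compact subset of a region is small for the random-scan Gibbs sampler. This gives the following criterion.

**LEMMA 1.** *Let $V$ be finite. Suppose that for each $x\in\overline R$ there is $v\in V$ such that $x+\mathbf Rv$ meets $R$. Then $P_V$ is uniformly ergodic.*

PROOF. If a nonzero linear form vanished on $V$, its maximiser on $\overline R$ would violate the hypothesis. So $V$ contains a basis $V_0$. Since $P_V\ge(d/|V|)P_{V_0}$, compact subsets of $R$ are small for $P_V$.

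For $x\in\overline R$, choose $v\in V$ and a closed ball in $R$, of radius $2r$ say, centred on $x+\mathbf Rv$. If $|x'-x|<r$, then $x'+\mathbf Rv$ meets this ball in a segment of length at least $2r$. Cover $\overline R$ by finitely many of the sets $B(x,r)$, and let $C$ be the union of the corresponding closed balls. As $R$ is bounded, $\inf_{x\in R}P_V(x,C)>0$. Since $C$ is small, so is $R$. □

In the plane, the criterion depends on little more than the convex hull. The geometric part of the next proof is the known computation of X-ray numbers of planar convex bodies.

**THEOREM 2.** *Let $R\subseteq\mathbf R^2$ be a region with closed convex hull $K$. Then $u(R)\le3$, and $u(R)=2$ if $K$ is not a triangle.*

PROOF. A line through the interior of $K$ has points of $R$ on both sides, so it meets $R$ by connectedness. If $K$ is a triangle, Lemma 1 therefore applies to the directions of its three medians.

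Suppose $K$ is not a triangle. For all but countably many unit vectors $a$, the form $\langle a,\cdot\rangle$ has a unique maximiser and a unique minimiser on $K$. Let $E(a)$ consist of these two points. We claim that two of the sets $E(a)$ are disjoint.

Otherwise they form a pairwise intersecting family of two-element sets, so they all lie in one three-element set or all contain one point $p$. In the first case, $K$ has the same support function as those three points, and is a triangle. In the second case, by continuity, $p$ maximises or minimises every linear form on $K$. This fails for a nonzero form vanishing on $z-p$, where $z$ is interior to $K$. The claim follows.

Take $E(a)\cap E(a')=\emptyset$, and nonzero vectors $v\perp a$ and $v'\perp a'$. If $x\in K\setminus E(a)$, then $x+\mathbf Rv$ meets the interior of $K$, and similarly for $a'$ and $v'$. Lemma 1 applies to $\{v,v'\}$. □

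REMARK. Every convex planar region has $u(R)=2$. It remains only to check the triangle $\{x,y>0,\ x+y<1\}$. There, updating $x,y,x$ in turn reaches the compact set $[\frac18,\frac14]\times[\frac14,\frac12]$ with probability at least $\frac12\cdot\frac14\cdot\frac18$.

We next give a construction for lower bounds. Let $p_1,\dots,p_N$ be distinct points of norm $D\ge2$, called *tips*. For $0<\varepsilon\le1$, put
$$U=B(0,1)\cup\bigcup_{i=1}^N\operatorname{int}\operatorname{conv}\big(\{p_i\}\cup B(0,\varepsilon)\big).$$
Say that $v$ *frees* $p_i$ if $p_i+\mathbf Rv$ contains a point of $\overline U$ that is not a tip.

**LEMMA 3.** *Suppose no direction frees more than $M$ tips, and let $b_n\to0$. There is a region $R$, with $B(0,1)\subseteq R\subseteq U$ and all tips in $\overline R$, with the following property. If $|V|<N/M$ and $X^{(0)}$ is uniform on $B(0,1)$, then every scan using directions from $V$ satisfies*
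$$\|\mathcal L(X^{(n)})-\pi\|\ge b_n\quad\text{for all sufficiently large }n.\tag{1}$$

PROOF. We place small balls near the tips and join them by very thin tubes. Let $h(y)$ be the distance from $y$ to the nearest tip. Choose $t_0\in(0,1)$ smaller than all distances between tips, and put $t_k=t_08^{-k^2}$. For $k\ge1$, let
$$G_k=B\big((1-t_k/D)p_i,\ \varepsilon t_k/D\big),\qquad i\equiv k\pmod N.$$
Then $G_k\subseteq U$, and $t_k/2<h<2t_k$ on $G_k$. Put $a_k=\operatorname{vol}(G_k)/(2\operatorname{vol}U)$. Choose strictly increasing integers $n_k\ge1$ such that $b_n\le a_k$ for $n\ge n_k$.

Let $T\subseteq U$ be a union of open balls, one centred at each point of the half-open segments $[0,p_i)$. The segments are null sets. By letting the radii decrease fast enough towards the tips, we can arrange that $T_k=T\cap\{h<t_{k-1}\}$ satisfies
$$\operatorname{vol}(T_k)\le a_k\operatorname{vol}B(0,1)/n_{k+N},\qquad k\ge2.$$
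Our region is $R=B(0,1)\cup T\cup\bigcup_kG_k$.

If $|V|<N/M$, some tip $p_i$ is freed by no member of $V$. Fix $v\in V$, put $\ell=p_i+\mathbf Rv$, and let $Z$ be the set of tips on $\ell$. Near each point of $Z$, the set $\overline U$ is a closed cone meeting $\ell$ only at its apex. Outside neighbourhoods of these points, $\overline U$ is at positive distance from $\ell$. Hence, for some $C\ge1$,
$$\operatorname{dist}(y,\ell)\le\operatorname{dist}(y,Z)\le C\operatorname{dist}(y,\ell),\qquad y\in\overline U.$$

Let $k\equiv i\pmod N$, $x\in G_k$ and $y\in R\cap(x+\mathbf Rv)$. Since $x$ and $y$ are equally far from $\ell$,
$$t_k/(2C)\le\operatorname{dist}(y,Z)\le2Ct_k.$$
For large $k$ this gives $2t_{k+1}<h(y)<t_{k-1}/2$, and so $y\in G_k\cup T_k$. As $V$ is finite, for all large $k\equiv i$ the chain can enter $G_k$ only from $T_k$.

Each $P_v$ preserves Lebesgue measure on $R$, so the density of $X^{(s)}$ is at most $1/\operatorname{vol}B(0,1)$ for all $s$. Given a large $n$, choose $k\equiv i$ with $n_k\le n<n_{k+N}$. Then
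$$\mathbf P(X^{(n)}\in G_k)\le\sum_{s<n}\mathbf P(X^{(s)}\in T_k)\le a_k.$$
Since $\pi(G_k)\ge2a_k$ and $a_k\ge b_n$, we obtain (1). □

It follows that the exception in Theorem 2 is necessary.

**PROPOSITION 4.** *Given $b_n\to0$, there is a planar region containing $B(0,1)$, with triangular closed convex hull, such that (1) holds for every scan using two directions and started uniformly on $B(0,1)$.*

PROOF. Take $D=3$ and $\varepsilon=1$, and let the tips form an equilateral triangle. Apart from the tips, $\overline U$ lies in the interior of this triangle. So $v$ frees $p_i$ only if, after projection along $v$, the point $p_i$ lies strictly between the other two tips. Apply Lemma 3 with $N=3$ and $M=1$. □

In higher dimensions, the obvious strategy of aiming at an inscribed ball cannot be improved by more than a constant factor.

**THEOREM 5.** *For $d\ge3$ there are $c_d,C_d>0$ such that the following hold for all $D\ge2$.*

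(a) *Every region with $B(0,1)\subseteq R\subseteq B(0,D)$ has $u(R)\le C_dD^{d-1}$.*

(b) *Given $b_n\to0$, there is such a region for which (1) holds for every scan using fewer than $c_dD^{d-1}$ directions and started uniformly on $B(0,1)$.*

PROOF. Put $\theta=\arcsin(1/D)$. For (a), choose at most $C_dD^{d-1}$ directions such that every line through $0$ makes an angle less than $\theta$ with one of them. Through each $x\in\overline R$, one of the corresponding lines meets $B(0,1)$. Lemma 1 applies.

For (b), choose $N\ge5c_dD^{d-1}$ tips such that the lines $\mathbf Rp_i$ make pairwise angles greater than $2\theta$. After a small perturbation, we may assume that:

(i) any three tips are linearly independent;

(ii) the planes spanned by three disjoint pairs of tips have only $0$ in common.

Indeed, both are full-rank conditions, unaffected by rescaling the tips. They can be satisfied when $d\ge3$, as the coordinate axes and planes of $\mathbf R^3$ show. Thus they fail only on a proper algebraic set.

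Let $F_i$ be the set of unit vectors $v$ for which $p_i+\mathbf Rv$ meets
$$Z_i=\overline{B(0,1)}\cup\bigcup_{j\ne i}[0,p_j].$$
We claim that each $v$ lies in at most five of the $F_i$. By the angle condition, $p_i+\mathbf Rv$ meets the closed ball for at most one $i$. For every other $i$ with $v\in F_i$, the vector $v$ is parallel to $p_i-sp_j$ for some $j\ne i$ and $0<s\le1$. By (i), the pairs $\{i,j\}$ so obtained are equal or disjoint. By (ii), there are at most two distinct pairs. This proves the claim.

Define $F_i^\varepsilon$ in the same way, using the closed $\varepsilon$-neighbourhood of $Z_i$. These compact sets decrease to $F_i$ as $\varepsilon\downarrow0$, so for small $\varepsilon$ no six of them intersect. Every unit vector freeing $p_i$ lies in $F_i^\varepsilon$. Apply Lemma 3 with $M=5$. □

## 3. Convex regions

A *polytope* will mean a compact convex polytope $K$ with nonempty interior. We write $u(K)$ and $\tau(K)$ for the values on its interior. For $p\in K$, let $T_K(p)$ be the closed convex cone generated by $K-p$. The next lemma turns the tilted-vertex observation of Roberts and Rosenthal into a counting argument.

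**LEMMA 6.** *Let $K$ be a polytope.*

(a) *If $P_V$ is uniformly ergodic, then every cone $T_K(p)$ contains a member of $V\cup(-V)$.*

(b) *Let $p_1,\dots,p_N\in K$, and suppose no nonzero vector lies in more than $M$ of the cones $T_K(p_i)$. Then, for every scan and every $n$,*
$$\sup_x\|\mathcal L(X^{(n)}\mid X^{(0)}=x)-\pi\|\ge1-2Mn/N.$$
*Moreover, $u(K)\ge N/(2M)$ and $\tau(K)\ge3N/(8M)$.*

PROOF. Call $v$ *blocked at $p$* if $\mathbf Rv\cap T_K(p)=\{0\}$. By compactness, there is then $C(v)<\infty$ with $|z|\le C(v)\operatorname{dist}(z,\mathbf Rv)$ for all $z\in T_K(p)$. So a move in direction $v$ multiplies the distance from $p$ by at most $C(v)$.

Let $A_p$ be the event that the first $n$ directions $v_1,\dots,v_n$ are blocked at $p$. On this event,
$$|X^{(n)}-p|\le|X^{(0)}-p|\prod_{j=1}^nC(v_j).$$
Testing on balls about $p$, whose $\pi$-measure tends to zero with their radius, we get
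$$\liminf_{x\to p}\|\mathcal L(X^{(n)}\mid X^{(0)}=x)-\pi\|\ge\mathbf P(A_p).\tag{2}$$
If all members of $V$ are blocked at $p$, the right side is $1$ for every $n$. This proves (a).

In (b), each direction is blocked at all but at most $2M$ of the points. Hence $\mathbf P(A_{p_i})\ge1-2Mn/N$ for some $i$. This gives the displayed inequality and the bound on $\tau$. The bound on $u$ follows from (a). □

By (2), these lower bounds survive the removal of any null set of starting points.

For upper bounds we need a covering estimate. It is a version of Gorodzha's (2026) theorem that fractional illumination numbers are at most $2^d$, and we claim no novelty for it. We include a proof because we need a smaller copy of the body.

**LEMMA 7.** *Let $K$ be compact and convex with $0$ in its interior. Put $L=\lambda K$, where $\lambda=d/(d+1)$. There is an almost surely nonzero random vector $W$ such that $\mathbf P(x+W\in L)\ge2^{-d-1}$ for every $x\in K$.*

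PROOF. The function $g(z)=\operatorname{vol}(L\cap(L+z))/\operatorname{vol}L$ is even and continuous. Let $\mu$ minimise
$$\mathcal E(\mu)=\iint g(x-y)\,\mu(dx)\,\mu(dy)$$
over probability measures on $K$. The function $F(z)=\int\mathbf 1_L(z-y)\,\mu(dy)$ has integral $\operatorname{vol}L$ and vanishes outside $(1+\lambda)K$. By the Cauchy–Schwarz inequality,
$$\mathcal E(\mu)=\frac{\int F^2}{\operatorname{vol}L}\ge\Big(\frac\lambda{1+\lambda}\Big)^d=\Big(\frac d{2d+1}\Big)^d\ge2^{-d-1}.$$
Differentiating $\mathcal E((1-s)\mu+s\delta_x)$ at $s=0$ gives $\int g(x-y)\,\mu(dy)\ge\mathcal E(\mu)$ for every $x\in K$. Take $W=A-Y$, where $A$ is uniform on $L$ and $Y\sim\mu$ is independent of $A$. Then $\mathbf P(x+W\in L)=\int g(x-y)\,\mu(dy)$. □

We also use two published results.

First, call a finite set $S$ *strictly antipodal* if for all distinct $p,q\in S$ there is a linear form $f_{pq}$ whose unique maximiser on $S$ is $p$ and whose unique minimiser on $S$ is $q$. We always choose $f_{qp}=-f_{pq}$. Gerencsér and Harangi (2019), Corollary 2, give such a set of size $2^{d-1}+1$ in $\mathbf R^d$.

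Second, Lovász and Vempala (2006) show that hit-and-run has conductance at least $c/(d\Delta)$ on a convex body of diameter $\Delta$ containing a unit ball. By Cheeger's inequality [Lawler and Sokal (1988)], its spectral gap is at least $c'/(d\Delta)^2$. Here $c,c'>0$ are absolute constants.

**THEOREM 8.** *There is an absolute constant $C$ such that, with suprema over convex regions in $\mathbf R^d$,*
$$\tfrac3{16}\,2^d\le\sup_R\tau(R)\le C\,2^d,\qquad 2^{d-2}+1\le\sup_Ru(R)\le C\,2^dd\log d.$$
*For each $d\ge4$, there is a polytope on which no linear reparametrisation makes the Gibbs sampler uniformly ergodic.*

PROOF. Let $K$ be the convex hull of a strictly antipodal set of size $2^{d-1}+1$. Strict antipodality is an open condition, so we may assume that $K$ has interior. The form $f_{pq}$ is negative on $T_K(p)\setminus\{0\}$ and positive on $T_K(q)\setminus\{0\}$. Lemma 6 with $M=1$ gives both lower bounds. The last assertion follows since $2^{d-2}+1>d$ for $d\ge4$.

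For the upper bounds, let $K=\overline R$. By John's theorem we may assume that $B(0,1)\subseteq R\subseteq B(0,d)$. Take $L$ and $W$ from Lemma 7, and put $\delta=1/(2d+2)$. Then $L+B(0,2\delta)\subseteq R$.

Choose a $\delta$-net of $K$ with at most $(1+2d/\delta)^d$ points, and draw $O(2^dd\log d)$ independent copies of $W$. By a union bound, with positive probability each net point is translated into $L$ by one of them. Each point of $K$ is then translated into $R$ by one of them. Lemma 1 gives the bound on $u$.

To bound $\tau$, let $\nu$ be the distribution of $W$, let $H$ be hit-and-run, and put $P=(P_\nu+H)/2$. As an average of projections, $P$ is positive semidefinite. Its spectral gap $\gamma$ is at least half that of $H$, so $1/\gamma=O(d^4)$.

From any $x\in R$, the chord chosen by $P_\nu$ contains a point $z\in L$ with probability at least $2^{-d-1}$. Contracting that chord by a factor $\frac12$ about $z$ places it in $(K+L)/2$. So, with probability at least $2^{-d-2}$, the new point $y$ satisfies $B(y,\delta)\subseteq R$.

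From such a point, $H$ moves a distance at least $\delta/2$ with probability at least $\frac12$. Its Lebesgue transition density is
$$\frac{2}{d\operatorname{vol}(B(0,1))\,l(y,y')\,|y'-y|^{d-1}},$$
where $l(y,y')\ge2\delta$ is the length of the chord through $y$ and $y'$. On $\{|y'-y|\ge\delta/2\}$, the density with respect to $\pi$ is therefore at most $\Lambda=(2d/\delta)^d$.

We can thus write $P^2=Q+Q'$, with nonnegative kernels satisfying
$$Q(x,\cdot)\le\Lambda\pi,\qquad Q(x,R)\ge q:=2^{-d-5},\qquad x\in R.$$
In the expansion
$$P^{2n}=(Q')^n+\sum_{i=0}^{n-1}(Q')^iQP^{2(n-1-i)},$$
the first term has mass at most $(1-q)^n$, and the sum has $\pi$-density at most $n\Lambda$. After $t$ further steps, the spectral gap gives
$$\|P^{2n+t}(x,\cdot)-\pi\|\le(1-q)^n+n\Lambda(1-\gamma)^t.$$
For $n=3/q$ and a suitable $t=O(d^5\log d)$, each term is at most $\frac18$. Hence $\tau(R)=O(2^d)$. □

The gap in the bounds on $u$ has a geometric explanation. The *illumination number* $I(K)$ of a polytope is the least size of a set of vectors meeting $\operatorname{int}T_K(p)$ for every vertex $p$. Hadwiger's conjecture asserts that $I(K)\le2^d$.

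For a single polytope, $u$ may be far smaller than $I$: the cube has $u=d$ and $I=2^d$. The next theorem shows that one extra dimension removes this difference. Its proof extends, to arbitrary polytopes and to intersections of many cones, the successive lifting that Gerencsér and Harangi applied to the cube.

**THEOREM 9.** *Let $u_d$ and $I_d$ be the largest values of $u(K)$ and $I(K)$ over polytopes in $\mathbf R^d$. Then $u_d\le I_d\le2u_{d+1}$ for $d\ge2$. In particular, $u_d=O(2^d)$ if and only if $I_d=O(2^d)$.*

PROOF. If $p$ is a vertex of the smallest face containing $x$, then $T_K(p)\subseteq T_K(x)$. So an illuminating set satisfies the hypothesis of Lemma 1, and $u(K)\le I(K)$.

For the other inequality, let $K\subseteq\mathbf R^d$ have vertices $p_1,\dots,p_N$ and contain $0$ in its interior. Since $I(K)\le N$ and the cube has $I=2^d\ge d+2$, we need only consider $N\ge d+2$.

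Call a set $J$ of indices *critical* if it is minimal subject to $\bigcap_{i\in J}\operatorname{int}T_K(p_i)=\emptyset$. Separating the product of these open cones from the diagonal gives vectors $a_i$, $i\in J$, not all zero, such that
$$\sum_{i\in J}a_i=0,\qquad p_i\text{ maximises }\langle a_i,\cdot\rangle\text{ on }K.\tag{3}$$
The open cones with $a_i\ne0$ already have empty intersection. By minimality, every $a_i$ is therefore nonzero.

For points $z_1,\dots,z_N\in\mathbf R^{d+1}$, let $C_i$ be the convex cone generated by the vectors $z_j-z_i$. Call the configuration *proper* if each $z_i$ is the unique maximiser among these points of some linear form. We construct a proper configuration with
$$\bigcap_{i\in J}C_i=\{0\}\tag{4}$$
for every critical $J$.

Properness is an open condition. Near a proper configuration, unit vectors in $C_i$ have uniformly bounded nonnegative coefficients in its generators, as one sees by applying the form that exposes $z_i$. By compactness, (4) is also preserved by small perturbations of a proper configuration.

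Start from $z_i=(p_i,0)$. At stage $k=1,\dots,N$, replace $z_k$ by
$$z_k=\big((1-s_k^2)p_k,\ s_k\big).$$
We take $s_k\in(0,1)$ small enough to preserve properness and all instances of (4) already obtained. We claim that, for small $s_k$, (4) also holds for each critical $J$ with $\min J=k$.

Take the vectors in (3). The points $z_j$ with $j<k$ project into the interior of $K$, and $a_k\ne0$. So for some $\beta>0$, independent of $s_k$,
$$\langle(a_k,\beta),z_j\rangle\le\langle a_k,p_k\rangle\qquad\text{for all }j\ne k.$$
The value at $z_k$ is $(1-s_k^2)\langle a_k,p_k\rangle+\beta s_k$, which is strictly larger than $\langle a_k,p_k\rangle$ for small $s_k$. Thus $(a_k,\beta)$ is negative on $C_k\setminus\{0\}$.

Choose $l\in J\setminus\{k\}$. All the points project into $K$ and have nonnegative last coordinate. Hence $(a_l,-\beta)$ is nonpositive on $C_l$, and $(a_i,0)$ is nonpositive on $C_i$ for the remaining $i\in J$. These forms sum to zero, which proves (4).

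After stage $N$, a further small perturbation makes $K'=\operatorname{conv}\{z_1,\dots,z_N\}$ full-dimensional. Suppose $P_V$ is uniformly ergodic on $K'$. By Lemma 6(a), the sets $\{i:w\in C_i\}$, for $w\in V\cup(-V)$, cover all indices. None contains a critical set. For each of them, the corresponding cones $\operatorname{int}T_K(p_i)$ therefore share a vector. Hence $I(K)\le2|V|$. □

REMARK. We do not know whether $u(R)=3$ for every convex region in $\mathbf R^3$. This is the only dimension in which the results above do not decide whether linear reparametrisation always suffices for convex regions.

## 4. Polytopes with few facets

The examples of Section 3 are specified by exponentially many vertices, whereas polytopes in applications are usually given by a short list of inequalities. We now show that such a description does not reduce the worst-case exponential rate.

We start with an explicit example having a smaller rate. Its facet normals form the alternating configuration on the moment curve used by Gale (1956). For $x\in\mathbf R^d$, let $\phi_x$ be the polynomial of degree less than $d$ with $\phi_x(i)=x_i$ for $1\le i\le d$. Put
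$$K_\eta=\{x:\ \phi_x(i)\ge-1,\ \ \phi_x(i+\eta)\le1,\ \ 1\le i\le d\}.$$
Then $K_0=[-1,1]^d$, and $K_\eta\to K_0$ as $\eta\to0$.

**PROPOSITION 10.** *For all sufficiently small $\eta>0$,*
$$u(K_\eta)\ge2^{\lceil d/2\rceil-1},\qquad\tau(K_\eta)\ge\tfrac38\,2^{\lceil d/2\rceil}.$$

PROOF. For small $\eta$, the polytope has a vertex for each of the $2^d$ ways of making one inequality in each pair tight.

List the points $1,1+\eta,\dots,d,d+\eta$ as $t_1<\dots<t_{2d}$. Given $w\ne0$, call $j$ *bad* if $(-1)^{j-1}\phi_w(t_j)<0$. If $j$ is bad, then $w$ is outside the cone of every vertex at which the $j$th inequality is tight. So if there are $k$ bad indices, $w$ lies in at most $2^{d-k}$ vertex cones.

Deleting the bad indices leaves a subsequence of alternating parity and length at least $2d-2k$. Along it, $\phi_w$ weakly alternates in sign. This cannot happen at $d+1$ points. Indeed, the $d$th divided difference of $\phi_w$ is zero and would be a sum of terms of one sign, forcing $d+1$ zeros. Thus $k\ge d/2$, and Lemma 6 applies with $N=2^d$ and $M=2^{\lfloor d/2\rfloor}$. □

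To approach the base $2$, we take a product of many copies of a fixed low-dimensional example. The product itself is of no use, since its factors can be updated separately. We therefore add a small random coupling between the factors.

**THEOREM 11.** *For all integers $2\le m\le d$, there is a polytope $K\subseteq\mathbf R^d$ with at most $4^md$ facets such that*
$$\min\{u(K),\tau(K)\}\ge\frac38\Big(\frac{2^m}{24m^2}\Big)^{\lfloor d/m\rfloor}.$$
*Consequently, for each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all sufficiently large $d$, some polytope in $\mathbf R^d$ with at most $C_\varepsilon d$ facets has*
$$u(K)\ge(2-\varepsilon)^d\qquad\text{and}\qquad\tau(K)\ge(2-\varepsilon)^d.$$

PROOF. Let $S\subseteq\mathbf R^m$ be strictly antipodal with $N=2^{m-1}$ points, and with forms $f_{pq}=-f_{qp}$ as above. Put
$$\Gamma_p=\{z\in\mathbf R^m:\ f_{pq}(z)\le0\text{ for all }q\in S\setminus\{p\}\}.$$
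For $p\ne q$, the intersection $\Gamma_p\cap\Gamma_q$ lies in the hyperplane $\ker f_{pq}$. So every random vector $Z\in\mathbf R^m$ with a density satisfies
$$\sum_{p\in S}\mathbf P(Z\in\Gamma_p)\le1.\tag{5}$$

Let $n=\lfloor d/m\rfloor$. Write $x\in\mathbf R^d$ as $(x_1,\dots,x_n,x_0)$, with $x_1,\dots,x_n\in\mathbf R^m$ and $x_0\in\mathbf R^{d-mn}$. For $1\le i\le n$ and $p\in S$, let $G_{ip}$ be independent $m\times d$ matrices with independent standard normal entries. Fix $b>\max_{p\in S}|p|$.

For $\eta>0$, let $K$ consist of the points $x\in[-b,b]^d$ satisfying
$$\ell_{ipq}(x):=f_{pq}(x_i+\eta G_{ip}x)\le f_{pq}(p),\qquad1\le i\le n,\quad p\ne q\in S.\tag{6}$$
Including those of the box, there are at most $nN^2+2d\le4^md$ inequalities.

We first locate $N^n$ boundary points. For $\sigma\in S^n$, define $x^\sigma$ by the linear equations
$$x_0=0,\qquad x_i+\eta G_{i\sigma_i}x=\sigma_i\quad(1\le i\le n).$$
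As $\eta\to0$, the solution is eventually unique and tends to $(\sigma_1,\dots,\sigma_n,0)$. It satisfies (6) with equality when $p=\sigma_i$. All other inequalities are strict at the limit, because $p$ is the unique maximiser of $f_{pq}$ on $S$. Also, if $\bar s$ is the average of $S$, then $(\bar s,\dots,\bar s,0)$ satisfies all the inequalities strictly when $\eta=0$.

We may therefore fix a nonrandom $\eta>0$ such that, with probability at least $\frac12$, the set $K$ has interior and contains all the $x^\sigma$ as distinct points. On this event,
$$T_K(x^\sigma)\subseteq\bigcap_{i=1}^nC_{i\sigma_i},\qquad\text{where }C_{ip}=\{w:\ w_i+\eta G_{ip}w\in\Gamma_p\}.\tag{7}$$

We claim that, with probability greater than $\frac12$,
$$\text{no nonzero vector lies in more than }6md\text{ of the cones }C_{ip}.\tag{8}$$
To prove this we reduce to vectors determined by few constraints, a device familiar from geometric random sampling [Clarkson (1987)].

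For each set $J$ of at most $d-1$ triples $(i,p,q)$, choose a unit vector $w_J$ annihilated by the corresponding forms $\ell_{ipq}$. Choose it as a measurable function of those forms alone. There are at most $dN^2$ triples, so there are at most $2(eN^2)^d$ candidates $\pm w_J$.

Any intersection of cones $C_{ip}$ that contains a nonzero vector contains a candidate. If its defining forms have rank less than $d$, let $J$ index a basis of their span. Otherwise the intersection is a pointed polyhedral cone, and has an extreme ray. That ray spans the common kernel of $d-1$ independent defining forms, and we let $J$ index these. It thus suffices to check (8) for the candidates.

Fix $J$ and a sign, and condition on the fewer than $d$ matrices occurring in $J$. The candidate $w$ is now fixed. For the remaining pairs $(i,p)$, the vectors $w_i+\eta G_{ip}w$ are independent. They are normal with mean $w_i$ and covariance $\eta^2I_m$, a distribution that does not depend on $p$.

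Let $Y$ count the remaining pairs with $w\in C_{ip}$. Conditionally, $Y$ is a sum of independent indicators, and its mean is at most $n\le d$ by (5). Therefore $\mathbf Ee^Y\le e^{(e-1)d}\le e^{2d}$. With $t=d(5+2\log N)$, the probability that $Y\ge t$ for some candidate is at most
$$2(eN^2)^de^{2d-t}=2e^{-2d}<\tfrac12.$$
Outside this event, each candidate lies in at most $d+t\le6md$ cones. This proves the claim.

Fix matrices for which both (7) and (8) hold. For $w\ne0$, let $k_i$ be the number of $p\in S$ with $w\in C_{ip}$. By (7), (8) and the arithmetic–geometric mean inequality, the number of $\sigma$ with $w\in T_K(x^\sigma)$ is at most
$$\prod_{i=1}^nk_i\le\Big(\frac{6md}{n}\Big)^n\le(12m^2)^n,$$
where we used $d\le2mn$. Lemma 6, applied to the $N^n$ points $x^\sigma$, gives the first assertion.

For the second, fix $m$ with $2(24m^2)^{-1/m}>2-\varepsilon$, and take $C_\varepsilon=4^m$. □

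REMARK. By Theorem 8, the constant $2$ in Theorem 11 cannot be increased, even if all convex regions are allowed. By Lemma 6, the lower bound on the mixing time holds for every scan, including deterministic scans that never repeat a direction.
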